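# Back to Fano's Inequality: Short Proofs of the Entropy Bounds on the Optimal F-Score, BER, and Cost-Sensitive Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Fano's inequality relates the conditional entropy of a classification task to its Bayes error rate. Zhao, Edakunni, Pocock and Brown (2013) obtained tight analogues for cost-sensitive risk, balanced error rate (BER) and F-score by computing convex hulls of curves in two and three dimensions. We prove all three of their main theorems, including tightness, from Jensen's inequality on an interval. The key observation is that Fano's inequality remains true for *any criterion that is at least the error rate and equals it at the all-positive classifier*. The F-score bound, previously the hardest of the three, is then a special case. Its proof needs no optimal threshold, convex hull or tangent line.

**Keywords:** Fano's inequality, F-score, Jaccard index, balanced error rate, cost-sensitive risk, conditional entropy

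## 1. Introduction

The conditional entropy of a class label and the least error rate of a classifier constrain each other. One direction is due to Fano (1961), the other to Tebbe and Dwyer (1968) and Hellman and Raviv (1970). Both extend to entropies defined by general concave functions; see Ben-Bassat (1978) and Devroye et al. (1996, Chapter 3).

Zhao et al. (2013) replaced the error rate by cost-sensitive risk, balanced error rate and F-score. The resulting bounds are their three main theorems, numbered 7, 11 and 15. They show that an expectation lies in the convex hull of the range of a random vector, and then determine that hull for each criterion. The F-score takes the most work, since it is a ratio of expectations. They characterize the optimal threshold (Lemmas 12–14), slice the hull of a space curve with a plane, and locate the top of the slice by comparing tangent lines (Lemmas 16–18, Appendices B.3 and C.4). Lipton et al. (2014) and Chzhen (2019) gave other derivations of the threshold, but we know of no other proof of the entropy bound.

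This raises a question: *how much of that work do the bounds require?* For the F-score, it requires almost none. Let $\varepsilon$ be the Bayes error rate and $F$ the optimal F-score. Then $F/(2-F)$ is the optimal Jaccard index, whose definition gives

$$\varepsilon\le F/(2-F)\le 1-\varepsilon .$$

On this interval a symmetric concave function is smallest at the endpoints, so Fano's inequality finishes the proof. Zhao et al. record the displayed inequality in their conclusion, as a consequence of their Theorem 15. Our contribution is to prove it directly and reverse the implication. The link between F-score and Jaccard index is standard; both it and the all-positive baseline appear in Lipton et al. (2014).

The same observation handles cost-sensitive risk with a symmetric entropy. For the remaining bounds we replace the geometry by three classical devices, for which we claim no novelty. Comparison with a tent function goes back to Hellman and Raviv (1970). Applying Jensen's inequality to the hull of a function of one variable is the method of Bartlett et al. (2006), adapted to unequal costs by Scott (2010). Merging each decision region into a point is the usual reduction to Bernoulli distributions, surveyed by Gerchinovitz et al. (2020). In fact, through the correspondence described by Reid and Williamson (2011), the BER theorem translates into sharp comparisons of an $f$-divergence with total variation (Gilardoni, 2006; Sason and Verdú, 2015). None of these results is assumed below.

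### 1.1 Paper Outline

Section 2 fixes the notation, and Section 3 proves the extension of Fano's inequality. Sections 4, 5 and 6 establish Theorems 7, 11 and 15 of Zhao et al., in that order. Each derives the bounds, states them as a theorem, and then proves tightness. Section 7 concludes. The two appendices are not used in these proofs.

## 2. Background

### 2.1 Tasks and Classifiers

Write $\tilde t=1-t$ and $t^+=\max\{t,0\}$. A *task* consists of a probability measure $\mu$ on a feature space $\mathcal X$ and a posterior $\eta(x)=\Pr\{\mathsf y=1\mid\mathsf x=x\}$. We regard $\eta$ as a random variable under $\mu$. The prior of class 1 is $\pi=\mathbb E\eta$.

Every distribution on $[0,1]$ is the distribution of some posterior: take $\mathcal X=[0,1]$ and $\eta(x)=x$. We write $\sum_i w_i\delta_{p_i}$ for the task with finitely many feature values, of masses $w_i$ and posteriors $p_i$.

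A *classifier* is identified with the measurable set $A\subseteq\mathcal X$ on which it predicts class 1. Its proportions of true positives, false positives and false negatives are

$$\mathrm{TP}=\int_A\eta\,d\mu,\qquad \mathrm{FP}=\int_A\tilde\eta\,d\mu,\qquad \mathrm{FN}=\int_{A^c}\eta\,d\mu=\pi-\mathrm{TP}.$$

### 2.2 Performance Criteria

For costs $c_0,c_1>0$, define

$$\mathrm{ERR}=\mathrm{FN}+\mathrm{FP},\qquad \mathrm{CSR}=c_1\mathrm{FN}+c_0\mathrm{FP},$$

$$\mathrm{BER}=\frac{\mathrm{FN}}{2\pi}+\frac{\mathrm{FP}}{2\tilde\pi},\qquad \mathrm{FSC}=\frac{2\,\mathrm{TP}}{2\,\mathrm{TP}+\mathrm{FN}+\mathrm{FP}}.$$

BER requires $0<\pi<1$, and we set $\mathrm{FSC}=0$ when $\mathrm{TP}=0$. An underline denotes the infimum over all classifiers, and an overline the supremum.

CSR is the integral of $c_0\tilde\eta$ over $A$ plus that of $c_1\eta$ over $A^c$. Choosing the smaller integrand at each point gives

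$$\underline{\mathrm{CSR}}=\mathbb E\min\{c_1\eta,c_0\tilde\eta\},\qquad \underline{\mathrm{ERR}}=\mathbb E\min\{\eta,\tilde\eta\}. \tag{1}$$

### 2.3 Conditional Entropy

**Definition 1** *Throughout, $h:[0,1]\to\mathbb R$ is concave with $h(0)=h(1)=0$. The conditional entropy of a task is $H=\mathbb E\,h(\eta)$. We call $h$ symmetric if $h(p)=h(\tilde p)$ for all $p$.*

Concavity gives $0\le h(p)\le h(p)+h(\tilde p)\le 2h(\frac12)$, so $H$ is finite and nonnegative. We do not assume that $h$ is differentiable, or continuous at the endpoints.

Jensen's inequality states that $\mathbb E\,g(Z)\le g(\mathbb EZ)$ when $g$ is concave on a compact interval containing the values of $Z$. Applying it on a set $A$ and on its complement yields

$$H\le\tilde t\,h(a)+t\,h(b), \tag{2}$$

where $t=\mu(A)$, and $a$ and $b$ are the means of $\eta$ on $A^c$ and $A$. The mean on a null set may be chosen arbitrarily.

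A bound on $H$ is *tight* if it equals the infimum or supremum of $H$ over all tasks with the prescribed parameters. We also say when the bounds are attained.

## 3. Extending Fano's Bound to Criteria That Dominate the Error Rate

The following result places no restriction on the form of the criterion, and does not ask for a classifier that optimizes it.

**Theorem 2 (extension of Fano's inequality)** *Let $h$ be symmetric. For a given task, let $L$ be a real function of classifiers such that $L(A)\ge\mathrm{ERR}(A)$ for all $A$, with equality for $A=\mathcal X$. Then $H\le h(\underline L)$.*

**Proof** Put $\varepsilon=\underline{\mathrm{ERR}}$. The all-negative classifier has error rate $\pi$, so $\varepsilon\le\pi$. Hence

$$\varepsilon\le\underline L\le L(\mathcal X)=1-\pi\le1-\varepsilon .$$

Since $h$ is concave and $h(\varepsilon)=h(1-\varepsilon)$, it follows that $h(\varepsilon)\le h(\underline L)$. By symmetry, Jensen's inequality and Equation (1),

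$$H=\mathbb E\,h(\min\{\eta,\tilde\eta\})\le h(\varepsilon)\le h(\underline L).\qquad\blacksquare$$

## 4. Bounds Involving the Minimum Cost-Sensitive Risk

As in Zhao et al., rescale the costs so that $c_0^{-1}+c_1^{-1}=2$. Define

$$\tau=\frac1{2c_1},\qquad e(p)=\min\{c_1p,c_0\tilde p\},\qquad G(r)=\max\{h(r/c_1),\,h(1-r/c_0)\}$$

for $p\in[0,1]$ and $r\in[0,\frac12]$. Let $G^\frown$ be the least concave function above $G$ on $[0,\frac12]$.

The function $e$ is affine on $[0,\tau]$ and on $[\tau,1]$, with values $0,\frac12,0$ at $0,\tau,1$. For every $p$,

$$2h(\tau)\,e(p)\le h(p)\le G^\frown(e(p)). \tag{3}$$

The first inequality holds because the graph of $2h(\tau)e$ consists of two chords of $h$. The second holds because $p$ equals either $e(p)/c_1$ or $1-e(p)/c_0$. Now put $p=\eta$, take expectations, and apply Jensen's inequality on the right. Since $\mathbb E\,e(\eta)=\underline{\mathrm{CSR}}$, this gives Equation (4) below.

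If $c_1\ge c_0$, then $L=\mathrm{CSR}/c_0=(c_1/c_0)\mathrm{FN}+\mathrm{FP}$ is at least ERR. Equality holds at $A=\mathcal X$, where $\mathrm{FN}=0$. For symmetric $h$, Theorem 2 therefore gives Equation (5).

**Theorem 3 (cost-sensitive risk; Zhao et al., Theorem 7)** *For every task,*

$$2h\!\left(\tfrac1{2c_1}\right)\underline{\mathrm{CSR}}\ \le\ H\ \le\ G^\frown(\underline{\mathrm{CSR}}). \tag{4}$$

*If $h$ is symmetric and the classes are labeled so that $c_1\ge c_0$, then*

$$H\le h(\underline{\mathrm{CSR}}/c_0). \tag{5}$$

*These bounds are tight at every value $r\in[0,\frac12]$ of $\underline{\mathrm{CSR}}$. The lower bound and (5) are attained. The upper bound in (4) is attained if $h$ is continuous.*

**Proof of tightness** The task

$$2r\,\delta_\tau+(1-2r)(\tau\delta_1+\tilde\tau\delta_0) \tag{6}$$

has minimum risk $r$ and entropy $2h(\tau)r$, so it attains the lower bound.

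Let $U(r)$ be the supremum of $H$ over tasks of minimum risk $r$. The tasks $\delta_{r/c_1}$ and $\delta_{1-r/c_0}$ have this risk, so $U\ge G$; the second of them attains (5). Both $\mathbb E\,e(\eta)$ and $\mathbb E\,h(\eta)$ are linear in the distribution of $\eta$, so mixing distributions shows that $U$ is concave. Hence $U\ge G^\frown$, and the upper bound in (4) is tight.

For attainment, apply Equation (2) with $A=\{\eta>\tau\}$. Replacing the task by $\tilde t\delta_a+t\delta_b$ does not decrease $H$. It preserves the minimum risk, because $e$ is affine on each side of $\tau$. Thus $U(r)$ is the supremum of $\tilde t h(a)+t h(b)$ over the compact set

$$\{(t,a,b)\in[0,1]^3:\ \tilde t\,e(a)+t\,e(b)=r\},$$

and it is attained when $h$ is continuous. $\blacksquare$

Appendix A shows that attainment can fail without continuity.

## 5. Bounds Involving the Minimum Balanced Error Rate

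Fix $\pi\in(0,1)$. On tasks with this prior, BER is the risk with $c_1=1/(2\pi)$ and $c_0=1/(2\tilde\pi)$, for which $\tau=\pi$. Section 4 thus gives $H\ge h(\pi)\rho$, where $\rho=2\underline{\mathrm{BER}}\in[0,1]$.

For the upper bound, set $d=\pi\tilde\pi\tilde\rho$ and

$$f(t)=\tilde t\,h(\pi-d/\tilde t)+t\,h(\pi+d/t),\qquad t\in I=[\pi\tilde\rho,\ \rho+\pi\tilde\rho].$$

When $d=0$ we read $f$ as the constant $h(\pi)$. Every classifier satisfies

$$\pi\tilde\pi\,(1-2\,\mathrm{BER})=\tilde\pi\,\mathrm{TP}-\pi\,\mathrm{FP}=\int_A(\eta-\pi)\,d\mu .$$

The right side is largest for $A=\{\eta>\pi\}$, so

$$d=\mathbb E(\eta-\pi)^+. \tag{7}$$

If $d=0$, then $\eta=\pi$ almost surely and $H=h(\pi)$. Suppose $d>0$. The integrals of $\eta-\pi$ over $A=\{\eta>\pi\}$ and its complement are $d$ and $-d$. Hence $t=\mu(A)$ lies in $(0,1)$, and the two means in Equation (2) are

$$a=\pi-d/\tilde t,\qquad b=\pi+d/t. \tag{8}$$

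The conditions $b\le1$ and $a\ge0$ are equivalent to $t\ge\pi\tilde\rho$ and $\tilde t\ge\tilde\pi\tilde\rho$, that is, to $t\in I$. Equation (2) now reads $H\le f(t)$.

**Theorem 4 (balanced error rate; Zhao et al., Theorem 11)** *For every task with prior $\pi\in(0,1)$,*

$$2h(\pi)\,\underline{\mathrm{BER}}\ \le\ H\ \le\ \sup_{t\in I}f(t). \tag{9}$$

*For each $\pi$ and each $\rho\in[0,1]$, the lower bound and every value $f(t)$, $t\in I$, are attained by tasks with prior $\pi$ and $2\underline{\mathrm{BER}}=\rho$. In particular, both bounds are tight.*

**Proof of tightness** With $\tau=\pi$ and $r=\rho/2$, the task (6) has prior $\pi$ and attains the lower bound.

If $d=0$, the task $\delta_\pi$ attains $f\equiv h(\pi)$. If $d>0$, take any $t\in I$ and define $a,b$ by Equation (8), so that $0\le a<\pi<b\le1$. The task $\tilde t\delta_a+t\delta_b$ has prior $\pi$, entropy $f(t)$, and $\mathbb E(\eta-\pi)^+=d$. By Equation (7), its minimum BER is $\rho/2$. $\blacksquare$

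Zhao et al. write the supremum in (9) as a maximum. That maximum exists for continuous $h$, and by Theorem 4 some task attains it whenever it exists.

## 6. Bounds Involving the Maximum F-Score

If $\pi=0$, then $H$ and $\overline{\mathrm{FSC}}$ both vanish. Otherwise, consider one minus the Jaccard index,

$$L=\frac{\mathrm{FN}+\mathrm{FP}}{\mathrm{TP}+\mathrm{FN}+\mathrm{FP}}=1-\frac{\mathrm{FSC}}{2-\mathrm{FSC}}. \tag{10}$$

The numerator of the first fraction is ERR. Its denominator is the probability that the true or the predicted label is 1. This is at most 1, and equals 1 for $A=\mathcal X$. So Theorem 2 applies to $L$.

The map $F\mapsto F/(2-F)$ is a continuous increasing bijection of $[0,1]$, so $1-\underline L=\overline{\mathrm{FSC}}/(2-\overline{\mathrm{FSC}})$. For symmetric $h$ we have $h(\underline L)=h(1-\underline L)$, and the bound follows.

**Theorem 5 (F-score; Zhao et al., Theorem 15)** *Let $h$ be symmetric. For every task,*

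$$0\ \le\ H\ \le\ h\!\left(\frac{\overline{\mathrm{FSC}}}{2-\overline{\mathrm{FSC}}}\right). \tag{11}$$

*Both bounds are tight at every value $F\in[0,1]$ of $\overline{\mathrm{FSC}}$, and the upper bound is attained.*

**Proof of tightness** Put $j=F/(2-F)$, and consider the task $s\delta_j+\tilde s\delta_0$ with $0<s\le1$. A classifier that omits the first feature value has F-score 0. Including the second only adds false positives. The first value alone is therefore optimal, with F-score $2j/(1+j)=F$. The entropy is $s\,h(j)$, which equals the upper bound at $s=1$ and tends to 0 as $s\to0$. $\blacksquare$

## 7. Conclusion and Future Work

The three main theorems of Zhao et al. follow from Jensen's inequality in one variable. For symmetric entropies, the upper bounds for cost-sensitive risk and F-score have a common source in Theorem 2.

That theorem also covers other criteria. Let

$$F_\beta=\frac{(1+\beta^2)\mathrm{TP}}{(1+\beta^2)\mathrm{TP}+\beta^2\mathrm{FN}+\mathrm{FP}},\qquad\beta\ge1.$$

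Replacing FN by $\beta^2\mathrm{FN}$ in the first fraction of (10) gives $1-F_\beta/(1+\beta^2-\beta^2F_\beta)$. This replacement cannot decrease $L$, and it leaves $L(\mathcal X)$ unchanged. Hence, for symmetric $h$,

$$H\le h\!\left(\frac{\overline{F_\beta}}{1+\beta^2-\beta^2\,\overline{F_\beta}}\right).$$

It would be interesting to find equally short arguments for $\beta<1$ and for more than two classes.

## Appendix A. Tight Bounds That Are Not Attained

Two attainment statements were qualified or omitted above. Neither holds in general.

*The lower bound in Theorem 5.* If $h$ is not identically zero, concavity makes it positive on $(0,1)$. Then $H=0$ forces $\eta\in\{0,1\}$ almost surely, and so $\overline{\mathrm{FSC}}\in\{0,1\}$. At other F-scores the bound is approached only in the limit, which is also how Zhao et al. treat it.

*The upper bound in (4).* Take $c_0=c_1=1$, $h(0)=0$, and $h(p)=\min\{1+4p,\,16\tilde p\}$ for $p>0$. This function is concave and satisfies

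$$h(p)\le1+12\min\{p,\tilde p\},$$

with equality only at $p=\frac34$. Since $\delta_{3/4}$ has minimum risk $\frac14$, every task of minimum risk $\frac18$ has $H<\frac52$. For $0<s\le\frac14$, the task $\frac12\delta_s+\frac12\delta_{3/4+s}$ has minimum risk $\frac18$ and $H=\frac52-6s$. The tight bound $\frac52$ is therefore not attained. In particular, the attainment claim in Corollary 6 of Zhao et al. needs a hypothesis such as continuity or symmetry.

## Appendix B. The Optimal Threshold for F-Score

The threshold of Zhao et al. (2013, Section 6) is not needed for Theorem 5, but it is of independent interest. It follows from the standard linearization of a ratio (Dinkelbach, 1967), applied to F-scores by Parambath et al. (2015).

Let $\pi>0$ and $\theta=\frac12\overline{\mathrm{FSC}}$. Since $\mathrm{FSC}(A)=2\,\mathrm{TP}/(\pi+\mu(A))$,

$$\int_A(\eta-\theta)\,d\mu-\pi\theta=\bigl(\pi+\mu(A)\bigr)\bigl(\tfrac12\mathrm{FSC}(A)-\theta\bigr).$$

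The right side has supremum 0 over $A$, because its first factor lies in $[\pi,2]$. The left side is maximized by $A=\{\eta>\theta\}$. Both sides therefore vanish at this classifier. It is thus optimal, and $\mathbb E(\eta-\theta)^+=\pi\theta$. This equation determines $\theta$ uniquely, as its left side is nonincreasing in $\theta$ and its right side is strictly increasing.

## References

P.L. Bartlett, M.I. Jordan, and J.D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101(473):138–156, 2006.

M. Ben-Bassat. f-entropies, probability of error, and feature selection. *Information and Control*, 39(3):227–242, 1978.

E. Chzhen. Optimal rates for F-score binary classification. arXiv:1905.04039, 2019.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13(7):492–498, 1967.

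R.M. Fano. *Transmission of Information*. MIT Press, 1961.

S. Gerchinovitz, P. Ménard, and G. Stoltz. Fano's inequality for random variables. *Statistical Science*, 35(2):178–201, 2020.

G.L. Gilardoni. On the minimum f-divergence for given total variation. *Comptes Rendus Mathématique*, 343(11–12):763–766, 2006.

M.E. Hellman and J. Raviv. Probability of error, equivocation, and the Chernoff bound. *IEEE Transactions on Information Theory*, 16(4):368–372, 1970.

Z.C. Lipton, C. Elkan, and B. Narayanaswamy. Thresholding classifiers to maximize F1 score. arXiv:1402.1892, 2014.

S.A. Puthiya Parambath, N. Usunier, and Y. Grandvalet. Theory of optimizing pseudolinear performance measures: application to F-measure. arXiv:1505.00199, 2015.

M.D. Reid and R.C. Williamson. Information, divergence and risk for binary experiments. *Journal of Machine Learning Research*, 12:731–817, 2011.

I. Sason and S. Verdú. f-divergence inequalities. arXiv:1508.00335, 2015.

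C. Scott. Calibrated surrogate losses for classification with label-dependent costs. arXiv:1009.2718, 2010.

D.L. Tebbe and S.J. Dwyer III. Uncertainty and the probability of error. *IEEE Transactions on Information Theory*, 14(3):516–518, 1968.

M.-J. Zhao, N. Edakunni, A. Pocock, and G. Brown. Beyond Fano's inequality: bounds on the optimal F-score, BER, and cost-sensitive risk and their implications. *Journal of Machine Learning Research*, 14:1033–1090, 2013.
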